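# One Average Suffices: Rethinking the Universality Proof for Self-attention without the Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are universal approximators of sequence-to-sequence functions, and Shi et al. (2021) showed that this survives when no token may attend to itself. Their proof follows the order of the tokens through a long stack of hardmax layers and then converts the result into a softmax network. We give a short, self-contained proof from two elementary facts. First, residual layers with one ReLU neuron can round coordinates and implement any finite table. Second, if tokens are coded by powers of $2n$, one uniform average over the other tokens, added to the skip connection, records both a token and its context. The proof also gives a stronger statement: one head of size one and one hidden neuron per block suffice, for every sequence length $n\ge 2$ and every $1\le p<\infty$.

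## 1 Introduction

The Transformer (Vaswani et al., 2017) is a standard model for sequences. Its tokens interact only through self-attention, so it is natural to ask which entries of the attention matrix it needs.

On the theoretical side, Yun et al. (2020) proved that Transformers of fixed width are universal approximators. Their argument quantizes the input, gives each token an identifier that reflects the whole sequence (a *contextual mapping*), and sends the identifiers to the desired outputs. In the SparseBERT paper, Shi et al. (2021) observed that the diagonal entries of the attention matrix, or *diag-attention*, matter little in practice. Their Theorem 1 states that universality holds without these entries.

The proof of that theorem is laborious. For grid size $\delta$ and embedding size $d$, it uses $\delta^{-d}$ selective shifts, an induction on the order of the shifted tokens, and two global shifts. It also imports three lemmas of Yun et al., for quantization, for value mapping, and for the return from hardmax and discontinuous activations to softmax and ReLU.

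In this paper, we keep the three-stage plan and replace the constructions. One feed-forward lemma does all the token-wise work, and the contextual mapping reduces to the uniqueness of base-$2n$ expansions. Every layer is a softmax or ReLU layer from the start, and no approximation theorem is quoted.

## 2 Related Work

### 2.1 Transformer Block without Diag-attention

We use the model of Shi et al. (2021). An input $X\in\mathbb R^{n\times d}$ has the tokens $X_1,\dots,X_n$ as its rows. A block consists of the self-attention layer

$$
Attn(X)_i=X_i+\sum_{k=1}^H\sum_{j\ne i}A^k_{i,j}(X)\,X_jW_V^kW_O^{k\top},\tag{1}
$$

followed by the feed-forward layer

$$
x\mapsto x+\mathrm{ReLU}(xW_1+b_1)W_2+b_2,\tag{2}
$$

which acts on each row. Here $W_Q^k,W_K^k,W_V^k,W_O^k\in\mathbb R^{d\times d_h}$ and $W_1,W_2^\top\in\mathbb R^{d\times d_{\rm ff}}$. The matrix $A^k(X)$ is the row-wise softmax of $XW_Q^k(XW_K^k)^\top$. The softmax may be normalized over all $j$ or only over $j\ne i$; our proof covers both conventions.

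Let $\mathcal T^{H,d_h,d_{\rm ff}}$ be the set of finite compositions of blocks. Zero weights turn either layer into the identity, so the two kinds of layer can be stacked in any order. Padding with zeros gives $\mathcal T^{1,1,1}\subseteq\mathcal T^{2,1,4}$.

### 2.2 Proofs of Universality

Several alternatives to selective shifts are known. Kajitsuka and Sato (2024) obtain a contextual mapping from one softmax layer, using a separation estimate for the Boltzmann operator and wide feed-forward networks. They also discuss masks. Alberti et al. (2023) compute a sum of token features with one head, in the spirit of equivariant set networks (Segol and Lipman, 2020). Jiao et al. (2025) are closest to our use of attention: their attention layers only average. They treat unmasked attention with positional encodings, and their feed-forward width grows with the accuracy. He et al. (2026) obtain rates for Hölder targets with blocks of bounded width.

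Other proofs reduce the problem to the approximation theory of ordinary networks. Cheng et al. (2025) cover every connected mask, including the one in (1), for $d\ge2$ and $d\times d$ attention weights. They combine an analyticity argument with control-theoretic results on residual networks. De Feo (2026) and Hong et al. (2026) simulate multilayer perceptrons in an enlarged embedding space.

Our two lemmas have direct ancestors. Lin and Jegelka (2018) adjust level sets from the highest to the lowest to show that one-neuron residual networks approximate scalar functions; see Zhou et al. (2026) for further results on such networks. Lemma 2 is a vector-valued form of that sweep, arranged so that it also performs quantization. Coding a multiset by a sum of powers comes from Zaheer et al. (2017) and Xu et al. (2019). The latter distinguish a node from its neighbors by an irrational weight, and Lemma 3 uses parity for the same purpose. Our contribution is to reduce the whole theorem to these two devices.

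## 3 How Much Attention Does the Proof Need?

Let $F_{CD}$ be the set of continuous functions $f:[0,1]^{n\times d}\to\mathbb R^{n\times d}$. With entrywise norms, put

$$
d_p(f,g)=\Big(\int_{[0,1]^{n\times d}}\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p}.
$$

Theorem 1 of Shi et al. (2021) asserts that, for $n>2$ and $1<p<\infty$, every $f\in F_{CD}$ can be approximated arbitrarily well in $d_p$ by networks in $\mathcal T^{2,1,4}$.

### 3.1 Positional Encoding

That statement leaves one convention implicit. The layers (1) and (2) are *permutation equivariant*: they satisfy $g(PX)=Pg(X)$ for every permutation matrix $P$. A $d_p$-limit of equivariant functions is equivariant almost everywhere, and hence everywhere if it is continuous. So the blocks alone cannot approximate, for example, a constant matrix with unequal rows.

As in Yun et al. (2020), one must either add a positional encoding $E$ to the input or assume that $f$ is equivariant. We prove both versions together. The first covers all of $F_{CD}$, and the second covers every target that can be approximated without an encoding.

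### 3.2 Universal Approximability

**Theorem 1.** *Let $n\ge2$, $d\ge1$, $1\le p<\infty$, $\epsilon>0$ and $f\in F_{CD}$. Suppose that either*

*(a) $E\in\mathbb R^{n\times d}$ is the positional encoding $E_{i,k}=i-1$, or*

*(b) $E=0$ and $f$ is permutation equivariant.*

*Then there is a network without diag-attention $T\in\mathcal T^{1,1,1}\subseteq\mathcal T^{2,1,4}$ such that $g(X)=T(X+E)$ satisfies $d_p(f,g)<\epsilon$.*

We outline the construction $T=g_v\circ g_c\circ g_q$ here. Appendix A contains the complete proof.

**Step 1: Quantization.** Feed-forward layers $g_q$ round the input to a grid of size $\delta$, outside a set of volume at most $nd\delta$. The lemma that does this also implements any table on finitely many tokens.

**Step 2: Contextual mapping.** A table replaces the $k$th possible token by the code $(2n)^k$. If $c_1,\dots,c_n$ are the codes in the sequence, one head with $W_Q=W_K=0$ then produces

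$$
z_i=c_i+2\sum_{j\ne i}c_j .
$$

In base $2n$, the unique odd digit of $z_i$ identifies token $i$. Halving the digits and rounding down counts the other tokens.

For example, take $n=3$, $d=1$ and three possible tokens $w_0,w_1,w_2$, with base-6 codes $001,010,100$. The sequence $(w_0,w_2,w_2)$ becomes $(401,302,302)$. From $302$ alone we read that the token is $w_2$ and that the others are one $w_0$ and one $w_2$.

**Step 3: Value mapping.** A second table sends each $z_i$ to the $i$th row of the value of $f$ at the grid point. Clipping the output controls the error on the set left out in Step 1.

### 3.3 Comparison

Table 1 compares the two proofs. Unlike the later approaches in Section 2.2, ours needs no separation estimate for softmax, no controllability theorem, and no wide network that would have to be narrowed to fit $\mathcal T^{2,1,4}$.

**Table 1.** The two constructions at grid size $\delta$.

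| | Shi et al. (2021) | This paper |
|---|---|---|
| $(H,d_h,d_{\rm ff})$ | $(2,1,4)$ | $(1,1,1)$ |
| Range | $n>2$, $1<p<\infty$ | $n\ge2$, $1\le p<\infty$ |
| Active attention layers | $\delta^{-d}$ selective and two global shifts | one average |
| Contextual mapping verified by | induction on token order | reading digits |
| Passage from hardmax to softmax | needed | not needed |
| Lemmas quoted without proof | three | none |
| Number of blocks | $O(n\delta^{-nd})$ | $O(n\delta^{-nd})$ |

## 4 Conclusion

We proved the universality of Transformers without diag-attention from one feed-forward lemma and one digit expansion. The only active attention layer depends on neither the target nor the accuracy. The proof also makes precise an explanation that Shi et al. (2021) offered for their experiments, namely that the skip connection can do the job of the diagonal. Here the skip connection supplies the odd digit, and attention supplies the rest.

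## Appendix A: Proof

Vectors are rows, $e_1,\dots,e_d$ is the standard basis, and $t_+=\max(t,0)$. A *token network* is a finite composition of maps

$$
x\mapsto x+(\langle u,x\rangle-t)_+\,v+b\qquad(u,v,b\in\mathbb R^d,\ t\in\mathbb R).
$$

These are the layers (2) with $d_{\rm ff}=1$. Thus a token network, applied to every row, belongs to $\mathcal T^{1,1,1}$.

### A.1 Proof for Step 1: Quantization (Feed-forward)

**Lemma 2.** *Let $u\in\mathbb R^d$ be a unit vector, let $l_1\le r_1<l_2\le r_2<\dots<l_m\le r_m$, and let $v_1,\dots,v_m\in\mathbb R^d$. There is a token network $\phi$ such that*

$$
\phi(x)=x-\langle u,x\rangle u+v_j\qquad\text{whenever }\langle u,x\rangle\in[l_j,r_j].
$$

*Proof.* Call $\langle u,x\rangle$ the height of $x$, and put $r_0=l_1-1$. We may assume that every $v_j$ has height at most $r_0$: subtract one large multiple of $u$ from all of them, and add it back in a final layer.

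Let $\phi_j$ consist of the two layers

$$
x\mapsto x-(\langle u,x\rangle-l_j)_+\,u,
\qquad\text{then}\qquad
x\mapsto x+\frac{(\langle u,x\rangle-r_{j-1})_+}{l_j-r_{j-1}}\,(v_j-l_ju).
$$

Both fix every point of height at most $r_{j-1}$. If $x$ has height in $[l_j,r_j]$, the first layer lowers its height to $l_j$ and the second adds $v_j-l_ju$. Hence $\phi_j(x)=x-\langle u,x\rangle u+v_j$, which has height at most $r_0$.

Take $\phi=\phi_1\circ\dots\circ\phi_m$. Such an $x$ is fixed by $\phi_m,\dots,\phi_{j+1}$, is sent to its target by $\phi_j$, and stays there under $\phi_{j-1},\dots,\phi_1$. ∎

We use two special cases.

**Tables.** *Every map $y$ from a finite set $S\subset\mathbb R^d$ to $\mathbb R^d$ is the restriction of a token network.* Indeed, finitely many hyperplanes do not cover $\mathbb R^d$, so some unit vector $u$ gives the points of $S$ distinct heights. List the points as $s_1,\dots,s_m$ by increasing height. Apply Lemma 2 with $l_j=r_j=\langle u,s_j\rangle$ and $v_j=y(s_j)-s_j+l_ju$.

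**Rounding.** Let $1/\delta\ge2$ be an integer, and define

$$
\mathcal G=\{0,\delta,\dots,1-\delta\}^{n\times d},\qquad C_G=G+[0,\delta-\delta^2]^{n\times d}\quad(G\in\mathcal G).
$$

The cubes $C_G$ are disjoint subsets of $[0,1]^{n\times d}$ with total volume $(1-\delta)^{nd}\ge1-nd\delta$.

Apply Lemma 2 with $[l_j,r_j]=[(j-1)\delta,\ j\delta-\delta^2]$ for $1\le j\le n/\delta$, with $u=e_k$, and with $v_j=l_je_k$. If the $k$th coordinate lies in $[l_j,r_j]$, this network replaces it by $l_j$ and leaves the other coordinates alone. Let $g_q$ be the composition of these networks for $k=1,\dots,d$. Since the entries of $E$ belong to $\{0,\dots,n-1\}$,

$$
g_q(X+E)=G+E\qquad\text{for all }X\in C_G.\tag{3}
$$

### A.2 Proof for Step 2: Contextual Mapping (Self-attention)

**Lemma 3.** *For every finite $\mathcal V\subset\mathbb R^d$ there is $g_c\in\mathcal T^{1,1,1}$ with the following property. If $Y,Y'\in\mathbb R^{n\times d}$ have all their rows in $\mathcal V$ and $g_c(Y)_i=g_c(Y')_{i'}$, then some permutation $\pi$ satisfies $\pi(i)=i'$ and $Y'_{\pi(j)}=Y_j$ for all $j$.*

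*Proof.* Write $\mathcal V=\{w_0,\dots,w_{m-1}\}$. First apply the table $w_k\mapsto(2n)^ke_1$ to every row. Then apply (1) with one head and $W_Q=W_K=0$. All off-diagonal attention weights equal a constant $\alpha$, which is $1/n$ or $1/(n-1)$ according to the normalization. With $W_V=e_1^\top$ and $W_O=(2/\alpha)e_1^\top$, we obtain $g_c(Y)_i=z_ie_1$, where

$$
z_i=\sum_{k=0}^{m-1}\Big(\mathbf 1\{Y_i=w_k\}+2\,\#\{j\ne i:Y_j=w_k\}\Big)(2n)^k .
$$

Each coefficient is an integer between $0$ and $2n-1$, so the coefficients are the base-$2n$ digits of $z_i$. Their parities determine $Y_i$. Their halves, rounded down, determine the multiset of the other rows. Equal outputs therefore let us match row $i$ of $Y$ with row $i'$ of $Y'$, and the remaining rows with each other. ∎

### A.3 Proof for Step 3: Value Mapping (Feed-forward)

Apply Lemma 3 to the set of all rows of the matrices $G+E$ with $G\in\mathcal G$. Consider the finite table

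$$
g_c(G+E)_i\ \longmapsto\ f(G)_i\qquad(G\in\mathcal G,\ 1\le i\le n).\tag{4}
$$

To see that it is well defined, suppose $g_c(G+E)_i=g_c(G'+E)_{i'}$, and let $\pi$ be the permutation from Lemma 3.

- In case (a), row $j$ of both $G+E$ and $G'+E$ lies in $[j-1,j)^d$. Hence $\pi$ is the identity, $G=G'$ and $i=i'$.
- In case (b), $G'_{\pi(j)}=G_j$ for all $j$. Equivariance gives $f(G')_{i'}=f(G')_{\pi(i)}=f(G)_i$.

So a token network implements (4). Let $B=\max_X\|f(X)\|_\infty$. For each coordinate, append the two one-neuron layers $t\mapsto t-(t-B)_+$ and $t\mapsto t+(-t-B)_+$, and call the result $g_v$. It still implements (4), and all its outputs lie in $[-B,B]^d$.

Put $T=g_v\circ g_c\circ g_q\in\mathcal T^{1,1,1}$ and $g(X)=T(X+E)$. By (3) and (4), $g(X)=f(G)$ on each cube $C_G$. The rest of $[0,1]^{n\times d}$ has volume at most $nd\delta$, and there $\|f(X)-g(X)\|_p^p\le nd(2B)^p$. Therefore

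$$
d_p(f,g)^p\le\sup_{\|X-X'\|_\infty\le\delta}\|f(X)-f(X')\|_p^p+(nd)^2(2B)^p\,\delta .
$$

Since $f$ is uniformly continuous, the right side is less than $\epsilon^p$ for small enough $\delta$. This proves Theorem 1. ∎
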